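\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,mathpartir,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\EPRHL}{$\mathbb{E}$\textsc{pRHL}}
\newcommand{\rn}[1]{\textnormal{[\textsc{#1}]}}
\newcommand{\SCstar}{\textnormal{[\textsc{SeqCase}$^\star$]}}
\newcommand{\mem}{\mathcal{M}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\dd}{\mathfrak{d}}
\newcommand{\lft}{_{\triangleleft}}
\newcommand{\rgt}{_{\triangleright}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\rnd}{\stackrel{\$}{\leftarrow}}
\newcommand{\kskip}{\mathsf{skip}}
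\newcommand{\kif}[3]{\mathsf{if}\ #1\ \mathsf{then}\ #2\ \mathsf{else}\ #3}
\newcommand{\kwhile}[2]{\mathsf{while}\ #1\ \mathsf{do}\ #2}
\newcommand{\J}[5]{\{#1\}\ #2\sim_{#3}#4\ \{#5\}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\MV}{MV}

\title{A Short Soundness Proof for \EPRHL,\\ with a Corrected Case Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\EPRHL{} is the relational logic of Barthe, Espitau, Gr\'egoire, Hsu and Strub
for bounding the \emph{expected sensitivity} of discrete probabilistic programs.
We give a short, self-contained proof of its soundness, after one necessary
correction. The soundness theorem is false as published: the probabilistic case
rule derives a wrong bound for a two-line program. We replace the side condition
of this rule and restrict no other rule. The corrected rule still supports the
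case analyses in the original examples, with the same bounds.

Our proof treats two distributions and a bound on their expected distance as one
point of a convex set. A single lemma, proved by taking one weighted sum, then
handles sequencing, case analysis, consequence, framing and path coupling. No
theorem about couplings or optimal transport is assumed.
\end{abstract}

\section{Introduction}

A probabilistic program has low \emph{expected sensitivity} when its runs on
nearby inputs can be coupled so that the outputs are close on average. Stability
of learning algorithms and rapid mixing of Markov chains both follow from bounds
of this kind. Barthe et al.~\cite{BEGHS} derive such bounds in the logic \EPRHL,
whose judgments
\[
  \J{\Phi;\dd}{s_1}{f}{s_2}{\Psi;\dd'}
\]
promise, for each pair of inputs $m$ in $\Phi$, a coupling of the outputs that
is supported in $\Psi$ and gives $\dd'$ expectation at most $f(\dd(m))$. Their
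main theorem~\cite[Theorem~4.2]{BEGHS} asserts that all derivable judgments keep
this promise.

\subsection{The Statement}

That theorem cannot be proved as it stands. The rule \rn{SeqCase} averages the
functions $f_i$ attached to several cases, weighting each by its probability.
This is wrong when the distance is correlated with the case, and we derive an
invalid judgment from it.

We therefore prove soundness with a corrected side condition on \rn{SeqCase}.
Every other proof rule displayed in~\cite{BEGHS}, including the extensions, is
proved sound with no added hypothesis. The published side condition implies ours
if the intermediate distance obeys its bound surely, and not just on average.
This is the situation in the examples of~\cite{BEGHS}. It also implies ours if
the $f_i$ share a slope and the first program terminates almost surely.

\subsection{Soundness from Mixtures}

The argument in~\cite{BEGHS} builds a joint distribution for sequential
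composition, again for the case rule, and again for path coupling. Each time it
checks the support, the marginals and the expected distance. A later treatment
by Aguirre et al.~\cite{ABHKKM} covers a core fragment by translating it into a
second calculus, whose soundness uses optimal transport.

We make these checks once. The triples (left distribution, right distribution,
bound) that admit a suitable coupling are closed under mixtures. Running a
program on each side acts linearly on the first two coordinates. So if the bound
is also updated linearly, it is enough to look at pairs of point masses. The
rules for assignment and sampling are explicit mixtures, and the rules for
sequencing, case analysis, consequence, framing and path coupling are five
choices of parameters in one \emph{transfer lemma}.

\subsection{Outline and Core Contributions}

\begin{itemize}
\item A counterexample to the published theorem (\S\ref{sec:example}).
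\item The transfer lemma (\S\ref{sec:mix}), and from it the soundness of the
  corrected logic (\S\ref{sec:logic}).
\item Conditions under which the published case rule remains correct, and a
  proof that the corrected bound is sharp (\S\ref{sec:revisit}).
\item Soundness of the extensions, including path coupling, by the same method
  (\S\ref{sec:ext}).
\end{itemize}
Earlier proofs and the sources of our ideas are discussed in
\S\ref{sec:related}.

\section{A Counterexample to the Published Case Rule}\label{sec:example}

Let $x$ be a real variable and $b$ a variable ranging over $\{0,1\}$. Consider
the program $s;s'$ that erases $x$ with probability one half:
\[
  s \triangleq b\rnd\{0,1\}, \qquad s' \triangleq x\leftarrow b\cdot x .
\]
Subscripts $\triangleleft$ and $\triangleright$ refer to the two runs. Put
\[
  \dd\triangleq|x\lft-x\rgt|,\qquad
  \dd'\triangleq|b\lft x\lft-b\rgt x\rgt|,\qquad
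  \Psi\triangleq(b\lft=b\rgt).
\]
We use the rules of Figure~\ref{fig:rules}. From \rn{Rand} with the identity
bijection, followed by \rn{Conseq}, we get
\[
  \J{\top;\dd}{s}{z\mapsto z/2}{s}{\Psi;\dd'} .
\]
The rule \rn{Assg} gives $\J{\top;\dd'}{s'}{\id}{s'}{\top;\dd}$. Since $\dd'$
vanishes on $\Psi\wedge b\lft=0$, \rn{Conseq} gives both
\[
  \J{\Psi\wedge b\lft=0;\dd'}{s'}{z\mapsto 0}{s'}{\top;\dd}
  \quad\text{and}\quad
  \J{\Psi\wedge b\lft=1;\dd'}{s'}{\id}{s'}{\top;\dd}.
\]
Each case has probability $1/2$, so the published \rn{SeqCase} concludes
\[
  \J{\top;\dd}{s;s'}{z\mapsto z/4}{s;s'}{\top;\dd}.
\]
Now start from $x\lft=1$ and $x\rgt=0$. The final $x\rgt$ is $0$ and the final
$x\lft$ is uniform on $\{0,1\}$. Every coupling has expected distance $1/2$,
whereas the judgment claims at most $1/4$.

The faulty step is in the \rn{SeqCase} part of~\cite[Appendix~A]{BEGHS}, where
the expectation of $f_i(\dd')$ conditioned on case $i$ is bounded by its
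unconditioned expectation. Here, conditioning on $b=1$ doubles it.

\section{Expectation Couplings as a Convex Set}\label{sec:mix}

\subsection{Mathematical Preliminaries}

\paragraph{Distributions.}
We write $\D(A)$ for the maps $\mu:A\to[0,1]$ with countable support and total
weight at most $1$, and $\delta_a$ for the point mass at $a$. For
$c:A\to[0,\infty]$, put $\E_\mu[c]=\sum_a\mu(a)c(a)$, with $0\cdot\infty=0$. All
our sums have non-negative terms and may be rearranged freely.

\paragraph{Kernels.}
Fix a set $\mem$ of memories. A \emph{kernel} is a map $k:\mem\to\D(\mem)$. It
acts on $\nu\in\D(\mem)$ by $\nu k\triangleq\sum_a\nu(a)k(a)$. The identity
kernel is $\delta:a\mapsto\delta_a$.

\paragraph{Assertions, distances and transformers.}
An \emph{assertion} is a subset of $\mem\times\mem$. A \emph{distance} is any
map $\mem\times\mem\to[0,\infty)$. A \emph{transformer} is a function
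$z\mapsto\alpha z+\beta$ with $\alpha,\beta\in[0,\infty)$; its \emph{slope} is
$\alpha$. Transformers are compared pointwise on $[0,\infty)$.

\subsection{Points and Mixtures}

The following set records which expectation couplings, in the sense
of~\cite{BEGHS}, exist.

\begin{definition}
$\K(\Psi,\dd)$ is the set of triples
$(\nu_1,\nu_2,r)\in\D(\mem)\times\D(\mem)\times[0,\infty]$ for which some
$\mu\in\D(\mem\times\mem)$ has support in $\Psi$, marginals $\nu_1$ and $\nu_2$,
and $\E_\mu[\dd]\le r$. We call $\mu$ a \emph{witness} and $r$ the
\emph{budget}.
\end{definition}

Three properties of $\K=\K(\Psi,\dd)$ can be read off the definition.
\begin{description}
\item[Points.] If $(a,b)\in\Psi$, then $(\delta_a,\delta_b,\dd(a,b))\in\K$, with
  witness $\delta_{(a,b)}$.
\item[Slack.] A triple stays in $\K$ when its budget is raised, with the same
  witness. We use this without comment.
\item[Mixtures.] Given countably many $t_j\in\K$ and weights $w_j\ge0$ with
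  $\sum_jw_j\le1$, the coordinatewise sum $\sum_jw_jt_j$ is in $\K$. Indeed, if
  $\mu_j$ witnesses $t_j$, then $\sum_jw_j\mu_j$ is supported in $\Psi$, and
  marginals and expectations are linear in the witness.
\end{description}

\subsection{The Transfer Lemma}

\begin{lemma}[Transfer]\label{lem:transfer}
Let $(\nu_1,\nu_2,r)\in\K(\Psi,\dd)$. Let $k_1,k_2$ be kernels,
$\lambda\in[0,\infty)$ and $c:\mem\to[0,\infty]$. Suppose that
\begin{equation}\label{eq:hyp}
  \bigl(k_1(a),\ k_2(b),\ \lambda\dd(a,b)+c(a)\bigr)\in\K(\Psi',\dd')
\end{equation}
for every $(a,b)\in\Psi\cap(\supp\nu_1\times\supp\nu_2)$. Then
\[
  \bigl(\nu_1k_1,\ \nu_2k_2,\ \lambda r+\E_{\nu_1}[c]\bigr)\in\K(\Psi',\dd').
\]
\end{lemma}
\begin{proof}
Let $\mu$ witness $(\nu_1,\nu_2,r)$. Then \eqref{eq:hyp} holds on $\supp\mu$.
Mixing these triples with weights $\mu(a,b)$ gives
$(\nu_1k_1,\ \nu_2k_2,\ \lambda\E_\mu[\dd]+\E_{\nu_1}[c])$, and
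$\E_\mu[\dd]\le r$.
\end{proof}

We say that the triple is \emph{transferred along} $(k_1,k_2,\lambda,c)$. The
lemma will be used as follows.
\begin{center}\small
\begin{tabular}{@{}llll@{}}
\toprule
Principle & Kernels & $\lambda$ & $c(a)$\\
\midrule
Consequence & identity & scaling factor & $0$\\
Framing & identity & $1$ & the framed distance\\
Sequencing & the next programs & their slope & their constant term\\
Case analysis & the next programs & a common slope & a cost for each case of $a$\\
Path coupling & a step back on the left & $1$ & mean length of that step\\
\bottomrule
\end{tabular}
\end{center}

\section{Program Logic}\label{sec:logic}

\subsection{Programming Language}

We use the language and semantics of~\cite{BEGHS}:
\[
  s ::= \kskip \mid x\leftarrow e \mid x\rnd g \mid s;s
     \mid \kif{e}{s}{s} \mid \kwhile{e}{s}.
\]
A statement denotes a kernel $m\mapsto\sem{s}_m$. With the expression $e$ and
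the discrete distribution $g$ evaluated in $m$,
\begin{align*}
  \sem{\kskip}_m&=\delta_m, &
  \sem{x\rnd g}_m&=\textstyle\sum_v g(v)\,\delta_{m[x:=v]},\\
  \sem{x\leftarrow e}_m&=\delta_{m[x:=e]}, &
  \sem{s;s'}_m&=\sem{s}_m\sem{s'}.
\end{align*}
A conditional behaves as the branch selected by its guard. The loop
$W=\kwhile{e}{s}$ denotes the increasing limit of kernels $L_n$. Where $e$ is
false, $L_n(m)=\delta_m$. Where $e$ is true, $L_0(m)=0$ and
$L_{n+1}(m)=\sem{s}_mL_n$.

Let $\MV(s)$ be the set of variables that $s$ assigns or samples, and let
$P\vdash s\equiv s'$ be the syntactic equivalence of~\cite{BEGHS}, for
$P\subseteq\mem$. Appendix~\ref{app} recalls this equivalence and checks three
routine facts.
\begin{description}
\item[(S1)] $\sem{W}_m$ is $\delta_m$ if $e$ is false in $m$, and $\sem{s;W}_m$
  otherwise.
\item[(S2)] Every memory in $\supp\sem{s}_m$ agrees with $m$ outside $\MV(s)$.
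\item[(S3)] If $P\vdash s\equiv s'$ and $m\in P$, then $\sem{s}_m=\sem{s'}_m$.
\end{description}

\subsection{Proof System}

Validity is that of~\cite{BEGHS}, written in our notation.

\begin{definition}
The judgment $\J{\Phi;\dd}{s_1}{f}{s_2}{\Psi;\dd'}$ is \emph{valid} if, for all
$m=(m_1,m_2)\in\Phi$,
\[
  \bigl(\sem{s_1}_{m_1},\ \sem{s_2}_{m_2},\ f(\dd(m))\bigr)\in\K(\Psi,\dd').
\]
We call this the judgment's \emph{triple at $m$}. The pairs in
$\supp\sem{s_1}_{m_1}\times\supp\sem{s_2}_{m_2}$ are \emph{reachable} from $m$.
\end{definition}

\begin{figure}[tp]
\small
\begin{mathpar}
\inferrule[Assg]
  {\theta=[{x_1}\lft:=e_1,\ {x_2}\rgt:=e_2]}
  {\J{\Psi\theta;\dd'\theta}{x_1\leftarrow e_1}{\id}{x_2\leftarrow e_2}{\Psi;\dd'}}

\inferrule[Rand]
  {h:\supp g_1\to\supp g_2\text{ bijective} \\
   \forall v\in\supp g_1.\ g_1(v)=g_2(h(v)) \\\\
   \theta_v=[{x_1}\lft:=v,\ {x_2}\rgt:=h(v)] \\
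   \dd=\E_{v\sim g_1}[\dd'\theta_v]}
  {\J{\forall v\in\supp g_1.\,\Psi\theta_v;\dd}{x_1\rnd g_1}{\id}{x_2\rnd g_2}{\Psi;\dd'}}

\inferrule[SeqCase]
  {\J{\Phi;\dd}{s_1}{f_0}{s_2}{\Psi;\dd'} \\
   \forall i\in I.\ \J{\Psi\wedge{e_i}\lft;\dd'}{s_1'}{f_i}{s_2'}{\Psi';\dd''} \\\\
   \Psi\Rightarrow\textstyle\bigvee_{i\in I}{e_i}\lft \\
   \text{the side condition holds at every }m\in\Phi}
  {\J{\Phi;\dd}{s_1;s_1'}{f}{s_2;s_2'}{\Psi';\dd''}}

\inferrule[While]
  {\Psi\Rightarrow {e_1}\lft={e_2}\rgt\wedge(i\lft\le0\Leftrightarrow\neg{e_1}\lft) \\\\
   \forall\,0<k\le n.\ \J{\Psi\wedge{e_1}\lft\wedge i\lft=k;\dd_k}{s_1}{f_k}{s_2}
      {\Psi\wedge i\lft=k-1;\dd_{k-1}}}
  {\J{\Psi\wedge i\lft=n;\dd_n}{\kwhile{e_1}{s_1}}{f_1\circ\cdots\circ f_n}
      {\kwhile{e_2}{s_2}}{\Psi\wedge i\lft=0;\dd_0}}

\inferrule[Conseq]
  {\J{\Phi;\dd}{s_1}{f}{s_2}{\Psi;\dd'} \\ \sigma\in[0,\infty) \\\\
   \Phi'\Rightarrow\Phi\wedge\sigma f(\dd)\le f'(\dd_1) \\
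   \Psi\Rightarrow\Psi'\wedge\dd_1'\le\sigma\dd'}
  {\J{\Phi';\dd_1}{s_1}{f'}{s_2}{\Psi';\dd_1'}}

\inferrule[Struct]
  {\J{\Phi;\dd}{s_1}{f}{s_2}{\Psi;\dd'} \\
   P_1\vdash s_1\equiv s_1' \\ P_2\vdash s_2\equiv s_2' \\
   \Phi\subseteq P_1\times P_2}
  {\J{\Phi;\dd}{s_1'}{f}{s_2'}{\Psi;\dd'}}

\inferrule[Frame-D]
  {\J{\Phi;\dd}{s_1}{f}{s_2}{\Psi;\dd'} \\
   f(z)=\alpha z,\ \alpha\ge1 \\ \dd''\mathbin{\#}\MV(s_1),\MV(s_2)}
  {\J{\Phi;\dd+\dd''}{s_1}{f}{s_2}{\Psi;\dd'+\dd''}}

\inferrule[Seq]
  {\J{\Phi;\dd}{s_1}{f}{s_2}{\Psi;\dd'} \\
   \J{\Psi;\dd'}{s_1'}{f'}{s_2'}{\Psi';\dd''}}
  {\J{\Phi;\dd}{s_1;s_1'}{f'\circ f}{s_2;s_2'}{\Psi';\dd''}}
\end{mathpar}
\caption{The core rules of~\cite{BEGHS}, together with \rn{Seq}.}
\label{fig:rules}
\end{figure}

Figure~\ref{fig:rules} lists the rules. Our \rn{Conseq} includes the scaling of
distances that~\cite{BEGHS} uses in examples; the rule displayed there is the
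case $\sigma=1$. In \rn{Frame-D}, the premise with $\#$ says that $\dd''$ depends
neither on $\MV(s_1)$ in the left memory nor on $\MV(s_2)$ in the right one. We
omit the further premise $\Phi\Rightarrow\dd''\le f(\dd'')$, which follows from
$\alpha\ge1$.

For \rn{SeqCase}, let $I=\{1,\dots,n\}$. Given $m=(m_1,m_2)\in\Phi$, write
\[
  p_i\triangleq\Pr\nolimits_{\sem{s_1}_{m_1}}[e_i],\qquad
  r\triangleq f_0(\dd(m)).
\]
The published side condition is
\begin{equation}\label{eq:avg}
  \Bigl(\sum_ip_if_i\Bigr)\circ f_0\le f. \tag{Avg}
\end{equation}
The corrected rule \SCstar{} asks instead for numbers
$\lambda,c_i\in[0,\infty)$, which may depend on $m$, such that
\begin{equation}\label{eq:star}
  \begin{cases}
    f_i(\dd')\le\lambda\dd'+c_i
      \quad\text{on the reachable pairs in }\Psi\wedge{e_i}\lft,
      \text{ for each }i,\\[2pt]
    \lambda r+\sum_ip_ic_i\le f(\dd(m)).
  \end{cases}\tag{$\star$}
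\end{equation}
Here reachability refers to $s_1$ and $s_2$. In words, the cases are first given
a common slope, and only the constant terms are averaged.

\begin{theorem}[Soundness]\label{thm:sound}
With side condition \eqref{eq:star} on \rn{SeqCase}, every rule of
Figure~\ref{fig:rules} preserves validity. Hence every judgment derivable by
these rules is valid.
\end{theorem}

\begin{proof}
Assume that the premises of a rule are valid, and fix $m=(m_1,m_2)$ in the
pre-condition of its conclusion. Let $t$ be the triple at $m$ of the first
judgment among the premises, where there is one.
\begin{description}
\item[\rn{Assg}] The required triple is the point at the updated pair of
  memories.

\item[\rn{Rand}] Mix the points at $(m_1[x_1:=v],\,m_2[x_2:=h(v)])\in\Psi$, for
  $v\in\supp g_1$, with weights $g_1(v)=g_2(h(v))$. This gives the two output
  distributions and the budget $\dd(m)$.

\item[\rn{Struct}] By (S3), the required triple is $t$.

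\item[\rn{Conseq}] Transfer $t$ along $(\delta,\delta,\sigma,0)$. On $\Psi$, the
  triple in \eqref{eq:hyp} is a point of $\K(\Psi',\dd_1')$ with slack. The new
  budget is $\sigma f(\dd(m))\le f'(\dd_1(m))$.

\item[\rn{Frame-D}] Transfer $t$ along $(\delta,\delta,1,\dd''(m))$. By (S2),
  $\dd''$ equals $\dd''(m)$ on reachable pairs, so the triple in \eqref{eq:hyp}
  is a point of $\K(\Psi,\dd'+\dd'')$. The new budget is at most
  $\alpha\dd(m)+\dd''(m)\le\alpha\,(\dd(m)+\dd''(m))$.

\item[\rn{Seq}] Write $f'(z)=\alpha z+\beta$ and transfer $t$ along
  $(\sem{s_1'},\sem{s_2'},\alpha,\beta)$. The second premise gives
  \eqref{eq:hyp}. The new budget is at most $\alpha f(\dd(m))+\beta$.

\item[\SCstar] Transfer $t$ along
  $(\sem{s_1'},\sem{s_2'},\lambda,\sum_ic_i\ind{e_i})$. A reachable pair in
  $\Psi$ satisfies some ${e_i}\lft$, so the $i$th case premise and the first
  line of \eqref{eq:star} give \eqref{eq:hyp}. The new budget is
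  $\lambda r+\sum_ip_ic_i\le f(\dd(m))$.

\item[\rn{While}] Call the loops $W_1,W_2$, and induct on $n$, for all $m$ at
  once. If $n=0$, both guards are false, and by (S1) the required triple is the
  point at $m$. If $n>0$, both guards are true, so by (S1) we may replace $W_j$
  by $s_j;W_j$. Apply \rn{Seq} to the premise for $k=n$ and the conclusion for
  $n-1$. \qedhere
\end{description}
\end{proof}

\subsection{Derived Rules}

Besides \rn{Seq}, three derived rules are displayed in~\cite{BEGHS}. The rule
\rn{Case} infers a judgment with pre-condition $\Phi$ from the same judgment
under $\Phi\wedge e\lft$ and under $\Phi\wedge\neg e\lft$. The rule \rn{Cond}
relates two conditionals whose guards agree on $\Phi$, given the corresponding
judgments for their branches. In both, the conclusion's triple at $m$ is the
triple of whichever premise applies to $m$. The rule \rn{Assg-L} is \rn{Assg}
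with $\kskip$ and no substitution on the right, and its triple is a point. So
all three preserve validity.

\section{The Case Rule, Revisited}\label{sec:revisit}

We now compare the two side conditions. Write $f_i(z)=\alpha_iz+\beta_i$.

\subsection{When Averaging Is Correct}

\begin{proposition}\label{prop:avg}
At a pair $m\in\Phi$, condition \eqref{eq:avg} implies \eqref{eq:star} if either
\begin{itemize}
\item[(a)] $\dd'\le r$ on the reachable pairs in $\Psi$; or
\item[(b)] the $f_i$, $i\in I$, have a common slope $\alpha$, and
  $\sum_ip_i\ge1$.
\end{itemize}
\end{proposition}
\begin{proof}
For (a), take $\lambda=0$ and $c_i=f_i(r)$. For (b), take $\lambda=\alpha$ and
$c_i=\beta_i$. In both cases the first line of \eqref{eq:star} holds, and
$\lambda r+\sum_ip_ic_i\le\sum_ip_if_i(r)\le f(\dd(m))$.
\end{proof}

When the other premises are valid, the events $e_i$ cover the support of
$\sem{s_1}_{m_1}$. The inequality in (b) is then automatic if $s_1$ terminates
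almost surely.

\begin{corollary}\label{cor:published}
A judgment derived with the published side condition \eqref{eq:avg} is valid,
provided that each use of \rn{SeqCase} satisfies (a) or (b) at every pair in its
pre-condition.
\end{corollary}
\begin{proof}
Each such use is an instance of \SCstar. Apply Theorem~\ref{thm:sound}.
\end{proof}

Every case analysis by \rn{SeqCase} in the examples of~\cite{BEGHS} satisfies
(a), because $s_1$ and $s_2$ only sample variables that $\dd'$ does not read.
\begin{itemize}
\item For the stochastic gradient method, convex or not, they sample an index.
  Here $f_0=\id$, and $\dd=\dd'$ is either $\|w\lft-w\rgt\|$ or
  $\ind{w\lft\ne w\rgt}$. So $\dd'=r$ on reachable pairs.
\item For the Glauber dynamics, they sample a vertex and a color. The two
  colorings stay at distance $1$, and $f_0$ is the constant
  $1$.\footnote{In~\cite[\S7.3]{BEGHS} the sampling judgments carry the
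  contraction constant $\beta$. This must be read as $1$: sampling does not
  change the colorings, and $1$ is the value from which the case analysis there
  obtains $\beta$.}
\end{itemize}
The population dynamics example has no such case analysis. Thus the correction
changes none of the bounds in these examples.

\subsection{Sharpness}

With no assumption at all, the first line of \eqref{eq:star} holds for
$\lambda=\max_i\alpha_i$ and $c_i=\beta_i$. So \SCstar{} always provides the
budget
\[
  B\triangleq\bigl(\max_{i\in I}\alpha_i\bigr)\,r+\sum_{i\in I}p_i\beta_i .
\]
For disjoint cases of positive probability and total probability $1$, a sound
rule that sees only $r$, the $p_i$ and the $f_i$ cannot do better.

\begin{proposition}\label{prop:sharp}
Let $r\ge0$, let $p_i>0$ sum to $1$, and let $f_i$ be transformers. There are
derivable premises of \rn{SeqCase} with these data for which every coupling of
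the final outputs gives $\dd''$ expectation exactly $B$.
\end{proposition}
\begin{proof}
Choose $j$ with $\alpha_j$ maximal. Let $x$ range over $I$, let $s_1=s_2$ sample
$x=i$ with probability $p_i$, and let $s_1'=s_2'$ be $x\leftarrow x$. Take
$\Phi=\Psi=\Psi'=\top$, $e_i=(x=i)$, $f_0=\id$, and
\[
  \dd=r,\qquad \dd'=\frac{r}{p_j}\,\ind{x\lft=j},\qquad
  \dd''=\sum_i\ind{x\lft=i}\,f_i(\dd').
\]
The first premise follows by \rn{Rand}, and the case premises by \rn{Assg} and
\rn{Conseq}. Since $\dd''$ reads only the left memory, its expectation under any
coupling is $p_j\alpha_j(r/p_j)+\sum_ip_i\beta_i=B$.
\end{proof}

The published budget $\sum_ip_if_i(r)$ is smaller than $B$ as soon as $r>0$ and
two slopes differ. So the failure in \S\ref{sec:example} occurs for all such
data.

\section{Path Coupling and Other Extensions}\label{sec:ext}

Figure~\ref{fig:ext} shows the three remaining rules of~\cite{BEGHS}. Where that
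paper leaves a pre-distance arbitrary, we write $0$. This loses nothing, since
transformers are non-decreasing. A number used as a transformer denotes a
constant function.

The rule \rn{Trans} expresses the path coupling method of Bubley and
Dyer~\cite{BD}; its soundness is~\cite[Theorem~7.5]{BEGHS}. Call $(\Phi,\dd)$
\emph{path compatible} if $\dd$ takes values in $\mathbb{N}$ and, whenever
$(m_1,m_2)\in\Phi$ has distance $n+1$, there is $m'$ such that $(m_1,m')$ and
$(m',m_2)$ lie in $\Phi$ and have distances $1$ and $n$. In \rn{Mult-Max}, the
parameter $p$ is a probability vector, and $\mathbf{Mult}(p)$ returns the $i$th
unit vector with probability $p_i$. In \rn{SeqCase-A}, the event $e$ may read
both memories.

\begin{figure}[t]
\small
\begin{mathpar}
\inferrule[Trans]
  {(\Phi,\dd)\text{ path compatible} \\ \Psi\text{ transitive} \\
   \dd'\text{ satisfies the triangle inequality} \\\\
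   \J{\Phi\wedge\dd=0;0}{s}{0}{s}{\Psi;\dd'} \\
   \J{\Phi\wedge\dd=1;0}{s}{\alpha}{s}{\Psi;\dd'}}
  {\J{\Phi;\dd}{s}{z\mapsto\alpha z}{s}{\Psi;\dd'}}

\inferrule[Mult-Max]
  { }
  {\J{\top;\|p\lft-p\rgt\|_1}{x\rnd\mathbf{Mult}(p)}{\id}{x\rnd\mathbf{Mult}(p)}
     {x\lft,x\rgt\in\{0,1\}^n;\|x\lft-x\rgt\|_1}}

\inferrule[SeqCase-A]
  {\J{\Phi;0}{s_1}{\gamma}{s_2}{\Theta;\ind{e}} \\\\
   \J{\Theta\wedge e;0}{s_1'}{f}{s_2'}{\Psi;\dd} \\
   \J{\Theta\wedge\neg e;0}{s_1'}{f'}{s_2'}{\Psi;\dd}}
  {\J{\Phi;0}{s_1;s_1'}{\gamma f+f'}{s_2;s_2'}{\Psi;\dd}}
\end{mathpar}
\caption{The extensions of~\cite{BEGHS}. The published \rn{Trans} also assumes
$\dd'(a,a)=0$, which is not needed.}
\label{fig:ext}
\end{figure}

\begin{theorem}[Soundness of the extensions]\label{thm:ext}
The rules of Figure~\ref{fig:ext} preserve validity. They may therefore be added
to Theorem~\ref{thm:sound} and Corollary~\ref{cor:published}.
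\end{theorem}

\begin{proof}
We take the rules in order.
\begin{description}
\item[\rn{Trans}] Let $\K=\K(\Psi,\dd')$, and induct on $\dd(m_1,m_2)$ for
  $(m_1,m_2)\in\Phi$. Distance $0$ is a premise. At distance $n+1$, take $m'$
  from path compatibility, and let $\nu_1,\nu',\nu_2$ be the outputs of $s$ on
  $m_1,m',m_2$. The induction hypothesis gives $(\nu',\nu_2,n\alpha)\in\K$. The
  last premise gives a witness $\eta$ of $(\nu_1,\nu',\alpha)\in\K$.

  Read $\eta$ as a step from $\nu'$ back to $\nu_1$: for $a\in\supp\nu'$, put
  \[
    k(a)(u)\triangleq\frac{\eta(u,a)}{\nu'(a)},\qquad
    c(a)\triangleq\sum_uk(a)(u)\,\dd'(u,a),
  \]
  and elsewhere put $k(a)=\delta_a$ and $c(a)=0$. Then $k(a)$ has weight $1$,
  $\nu'k=\nu_1$, and $\E_{\nu'}[c]=\E_\eta[\dd']\le\alpha$. For $(a,b)\in\Psi$
  with $a\in\supp\nu'$,
  \[
    \bigl(k(a),\,\delta_b,\,\dd'(a,b)+c(a)\bigr)
    =\sum_{u\in\supp k(a)}k(a)(u)\,
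      \bigl(\delta_u,\,\delta_b,\,\dd'(u,a)+\dd'(a,b)\bigr).
  \]
  Each $(u,a)$ here lies in $\Psi$. By transitivity and the triangle inequality,
  each triple on the right is a point of $\K$ with slack, so \eqref{eq:hyp}
  holds. Transferring $(\nu',\nu_2,n\alpha)$ along $(k,\delta,1,c)$ gives
  $(\nu_1,\nu_2,(n+1)\alpha)\in\K$.

\item[\rn{Mult-Max}] Let $p,q$ be the left and right parameters. Put
  $w_i=\min(p_i,q_i)$ and
  \[
    \tau=\sum_i(p_i-w_i)=\sum_j(q_j-w_j)=\tfrac12\|p-q\|_1 .
  \]
  Let $t_{ij}$ be the point at which the left run draws the $i$th unit vector
  and the right run the $j$th. Its budget is $2\cdot\ind{i\ne j}$. Form the
  mixture
  \[
    \sum_iw_i\,t_{ii}+\sum_{i,j}\frac{(p_i-w_i)(q_j-w_j)}{\tau}\,t_{ij},
  \]
  omitting the second sum if $\tau=0$. The weights have row sums $p_i$ and
  column sums $q_j$, and the budget is at most $2\tau$, as required.

\item[\rn{SeqCase-A}] The last two premises show that
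  $\J{\Theta;\ind{e}}{s_1'}{z\mapsto f(0)z+f'(0)}{s_2'}{\Psi;\dd}$ is valid. Now
  \rn{Seq} gives the budget $\gamma f(0)+f'(0)$. \qedhere
\end{description}
\end{proof}

\section{Related Work}\label{sec:related}

The logic, expectation couplings and the notion of validity are due to Barthe et
al.~\cite{BEGHS}. Our transfer lemma is a variant of their composition
principle~\cite[Proposition~3.8]{BEGHS}, proved here from scratch. It differs in
that the additive term may depend on the left memory and the hypothesis is
needed only on the supports. These changes let one lemma replace their separate
calculations for composition, \rn{Seq}, \rn{SeqCase}, \rn{Frame-D} and
\rn{Trans}. Our treatment of \rn{Rand}, \rn{Struct} and \rn{While} is essentially
theirs. We know of no earlier report of the error in \rn{SeqCase}. Our remarks
concern the printed rule; we have not examined the \textsf{EasyCrypt}
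implementation.

The closest later proof is that of Aguirre et al.~\cite{ABHKKM}. They define a
relational pre-expectation transformer, prove it sound by induction on programs,
and embed a core fragment of \EPRHL{} by a second induction on derivations.
Their soundness proof uses the existence of optimal couplings and a convergent
sequence of couplings for loops. In return, their calculus handles loops with no
fixed iteration count. Our argument needs neither an intermediate calculus nor
these analytic tools. Avanzini et al.~\cite{ABDG} develop a different logic,
eRHL, with extended-real assertions, and prove completeness results for almost
surely terminating programs. We make no completeness claim.

Describing couplings by points and mixtures is an established idea. In
concurrency theory, the lifting of a relation is often defined as the least
relation that contains related point masses and is closed under convex
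combinations; Deng and Du~\cite{DD} present its equivalence with the definition
by couplings. Deng and Hennessy~\cite{DH} use such liftings with numerical
weights. For the Kantorovich metric, the analogous description is due to
Mardare, Panangaden and Plotkin~\cite{MPP}, and Bacci and M\o gelberg~\cite{BM}
turn it into an induction principle. The view of programs as linear operators is
Kozen's~\cite{Kozen}. Our contribution is to organize the soundness proof of
\EPRHL{} around these ideas.

Lastly, the witnesses behind \S\ref{sec:ext} are classical. Unwinding the
transfer in \rn{Trans} gives the usual gluing of two couplings~\cite{Villani},
and the weights in \rn{Mult-Max} are those of the maximal
coupling~\cite{Lindvall}.

\section{Conclusion}

Once the side condition of its case rule is corrected, \EPRHL{} is sound because
expectation couplings are closed under mixtures. The same observation explains
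the correction. The budget $\lambda r+\sum_ip_ic_i$ is linear in the triple
$(\nu_1,\nu_2,r)$, so it passes from points to mixtures. The published budget
contains the products $p_i\alpha_ir$, which do not.

Our proof is confined to discrete distributions, as is the original logic. For
continuous sampling, the witnesses in a mixture would have to be chosen
measurably. We leave this extension, and a mechanization, to future work.

\begin{thebibliography}{99}

\bibitem{ABHKKM}
A.~Aguirre, G.~Barthe, J.~Hsu, B.~L. Kaminski, J.-P. Katoen and C.~Matheja.
A pre-expectation calculus for probabilistic sensitivity.
\emph{Proc. ACM Program. Lang.} 5(POPL), 2021. arXiv:1901.06540.

\bibitem{ABDG}
M.~Avanzini, G.~Barthe, D.~Davoli and B.~Gr\'egoire.
A quantitative probabilistic relational Hoare logic.
\emph{Proc. ACM Program. Lang.} 9(POPL), 2025.

\bibitem{BM}
G.~Bacci and R.~E. M\o gelberg.
Induction and recursion principles in a higher-order quantitative logic for
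probability. arXiv:2501.18275, 2025.

\bibitem{BEGHS}
G.~Barthe, T.~Espitau, B.~Gr\'egoire, J.~Hsu and P.-Y. Strub.
Proving expected sensitivity of probabilistic programs.
\emph{Proc. ACM Program. Lang.} 2(POPL), Article~57, 2018.
Extended version: arXiv:1708.02537.

\bibitem{BD}
R.~Bubley and M.~Dyer.
Path coupling: a technique for proving rapid mixing in Markov chains.
In \emph{FOCS}, 1997.

\bibitem{DD}
Y.~Deng and W.~Du.
Logical, metric, and algorithmic characterisations of probabilistic
bisimulation. arXiv:1103.4577, 2011.

\bibitem{DH}
Y.~Deng and M.~Hennessy.
Compositional reasoning for weighted Markov decision processes.
\emph{Science of Computer Programming} 78, 2013.

\bibitem{Kozen}
D.~Kozen.
Semantics of probabilistic programs.
\emph{J. Comput. Syst. Sci.} 22(3), 1981.

\bibitem{Lindvall}
T.~Lindvall.
\emph{Lectures on the Coupling Method}. Dover, 2002.

\bibitem{MPP}
R.~Mardare, P.~Panangaden and G.~Plotkin.
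Quantitative algebraic reasoning. In \emph{LICS}, 2016.

\bibitem{Villani}
C.~Villani.
\emph{Optimal Transport: Old and New}. Springer, 2009.

\end{thebibliography}

\appendix
\section{Details for the Semantics}\label{app}

\paragraph{(S1).}
If $e$ is false in $m$, then $L_n(m)=\delta_m$ for all $n$. Otherwise, let
$n\to\infty$ in $L_{n+1}(m)=\sem{s}_mL_n$ and use monotone convergence.

\paragraph{(S2).}
Induct on $s$. An assignment or sampling changes only its target, and the
property passes to sequences and conditionals. For a loop, it holds for each
$L_n$ by induction on $n$, and the support of the limit is the union of the
supports.

\paragraph{(S3).}
The relation $P\vdash s\equiv s'$ is generated by reflexivity, symmetry, and the
following axioms and congruences:
\begin{itemize}
\item $x\rnd\delta_x\equiv\kskip$, \ $s;\kskip\equiv s$, \ and
  $\kskip;s\equiv s$;
\item $x\leftarrow e\equiv\kskip$ if $P$ implies $x=e$;
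\item $\kif{e}{s}{s'}$ is equivalent to $s$ if $P$ implies $e$, and to $s'$ if
  $P$ implies $\neg e$;
\item in a sequence, the first statement may be replaced by one equivalent under
  $P$, and the second by one equivalent under $\top$;
\item the branches of a conditional may be replaced by statements equivalent
  under $P\wedge e$ and $P\wedge\neg e$, respectively.
\end{itemize}
Induct on the derivation. For $m\in P$, the two sides of each axiom have the
same denotation by the semantic clauses. The congruences for sequences follow
from $\sem{s;s'}_m=\sem{s}_m\sem{s'}$, and the one for conditionals by evaluating
$e$ in $m$. Reflexivity and symmetry are those of equality.

\end{document}
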